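# A sharp threshold for recovering sparse log density ANOVA models from their marginals

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density in the log density smoothing spline ANOVA model of order $r$ is determined by its $r$ dimensional marginals. We show that when the number $d$ of variables is large, stable recovery requires marginals of dimension exactly $2r-1$. We take $r\ge2$, and assume that the components have bounded norm in tensor product Sobolev spaces of order at least two and that each variable enters a bounded number of components. The $2r-1$ dimensional marginals then determine every component with a Lipschitz constant independent of $d$. They do so even for infinite $d$, and they yield the components to any fixed accuracy in polynomial time.

When the two bounds are large enough constants, all three properties fail for marginals of every dimension from $r$ to $2r-2$. The best Lipschitz constant has exact order $\sqrt d$. For infinite $d$, models with different conditional independence graphs can have identical marginals. Unless NP = RP, no polynomial time algorithm can decide, from polynomially accurate values of the marginals, whether a given interaction is absent or of at least constant size.

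## 1. INTRODUCTION

Let $X=(X_1,\dots,X_d)$ have a smooth positive density $p$ on the unit cube. For large $d$ some structure is needed before $p$ can be estimated or interpreted. A standard choice is the log density functional ANOVA model of order $r$,

$$\eta(x)=\log p(x)=\text{constant}+\sum_{1\le |S|\le r}\eta_S(x_S),\tag{1.1}$$

whose nonzero components describe the conditional independence graph of $X$. See Wahba (1990) and Gu (2002). Lin & Jeon (2004) proved that the $r$ dimensional marginals determine $p$ within this model, and within no larger log density ANOVA model. This suggests that the model reduces a $d$ dimensional problem to a collection of $r$ dimensional ones. For that to be so, small errors in the marginals must cause small errors in each component however large $d$ is, and the components must be computable from the marginals. A uniqueness theorem guarantees neither.

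These questions have been studied mainly for binary variables. Bresler, Gamarnik & Shah (2014) and Montanari (2015) showed that recovering parameters from sufficient statistics to inverse polynomial accuracy is intractable. Jayakumar et al. (2026) showed that certain higher order statistics suffice for Ising models, and asked for the lowest order that does. Santhanam & Wainwright (2012) analysed graph selection from pairwise correlations when the nonzero couplings are bounded away from zero. Bento & Montanari (2011) gave two Ising models with different graphs whose correlations differ by $O(d^{-1/2})$; the degrees in their example grow with $d$.

For continuous variables, score matching (Hyvärinen, 2005) avoids the normalizing constant. Pabbaraju et al. (2023) proved that it can be tractable when maximum likelihood is not, and Janofsky (2018) and Fan et al. (2026) developed it for nonparametric graphical models. In model (1.1) its criterion contains products of two overlapping components, so it uses marginals of dimension $2r-1$. In view of the theorem of Lin & Jeon, the extra $r-1$ dimensions might seem to be an artifact of the method.

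In this paper we show that no method can save even one of them. For the sparse smooth classes of Section 2, with large enough constant bounds on degree and norm, the $k$ dimensional marginals behave as follows.

| | $r\le k\le 2r-2$ | $k\ge 2r-1$ |
|---|---|---|
| Best Lipschitz constant, marginals to components | order $\sqrt d$ | order $1$ |
| Components determined when $d=\infty$ | no | yes |
| Polynomial time recovery to any fixed accuracy | no, unless NP = RP | yes |

Thus for the usual model with two way interactions, bivariate marginals are inadequate and trivariate marginals are adequate. The right column rests on the integration by parts behind score matching. The left column is the main contribution. Its proof embeds a system with long range dependence in a real analytic ANOVA model, in such a way that any $2r-2$ variables reveal at most one prescribed statistic of the system.

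Section 2 defines the model class. Section 3 treats stability and infinite $d$, and Section 4 treats computation. Section 5 discusses extensions and limitations.

## 2. SPARSE SMOOTHING SPLINE ANOVA MODELS

Fix $r\ge2$ and $m\ge2$. Let $\bar H$ consist of the functions with integral zero in the Sobolev Hilbert space of order $m$ on $[0,1]$. The smoothing spline ANOVA model requires $\eta_S\in\bar H_S=\otimes_{j\in S}\bar H$. Evaluation of a function or of its derivative is a bounded functional on $\bar H$, uniformly in the point. Hence members of $\bar H_S$ are continuously differentiable, and they and their gradients are bounded by a constant times their norm.

Call $S$ a *term* if $\eta_S\neq0$. Let $\mathcal P_d=\mathcal P_d(\Delta,B)$ be the set of densities (1.1) in which each variable belongs to at most $\Delta$ terms and each component has norm at most $B$ in $\bar H_S$.

We also allow countably many variables. A law belongs to $\mathcal P_\infty$ if there are components obeying the same bounds such that, for each finite $W$, the conditional density of $X_W$ given the other variables is proportional to

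$$\exp\sum_{S\cap W\ne\emptyset}\eta_S(x_S).\tag{2.1}$$

Throughout, $c$ and $C$ denote positive constants independent of $d$, and $\|\cdot\|_2$ is the $L_2$ norm for Lebesgue measure. We write $p_U$ for the marginal density of $X_U$, and $S_0=\{1,\dots,r\}$.

LEMMA 2.1. *For $p\in\mathcal P_d$ and $W$ of bounded size, both $p_W$ and the conditional density of $X_W$ given the other variables lie between $c$ and $C$, and have continuous first derivatives bounded by $C$.*

*Proof.* The sum in (2.1) has at most $\Delta|W|$ nonzero summands, and $p_W$ is an average of the conditional densities. $\square$

For $p,q\in\mathcal P_d$ with components $\eta_S,\zeta_S$, put

$$\rho(p,q)=\sup_S\|\eta_S-\zeta_S\|_2,\qquad D_k(p,q)=\sup_{|U|\le k}\|p_U-q_U\|_2 .$$

The best Lipschitz constant for recovery from the $k$ dimensional marginals is $\kappa_k(d)=\sup_{p\ne q}\rho(p,q)/D_k(p,q)$.

## 3. STABLE DETERMINATION BY THE MARGINALS

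THEOREM 3.1. *Fix any $\Delta$ and $B$, and let $p,q\in\mathcal P_d$.*

(i) *For $d\le\infty$, $\rho(p,q)\le C\,D_{2r-1}(p,q)$.*

(ii) *For $d<\infty$, $\rho(p,q)\le C\sqrt d\,D_r(p,q)$.*

*Proof.* Write $u_S=\eta_S-\zeta_S$ and $u_j=\sum_{S\ni j}u_S$. By orthogonality, $\|u_j\|_2^2=\sum_{S\ni j}\|u_S\|_2^2$.

(i) Fix $j$. At most $2\Delta$ terms $S$ of $p$ or $q$ contain $j$. Let $W$ be their union with $j$ removed. Let $V\subset L_2([0,1]^W)$ be the orthogonal sum, over these $S$, of the spaces of functions of $x_{S\setminus j}$ that integrate to zero in each argument. With $t=x_j$, both $u_j(t,\cdot)$ and $\partial_ju_j(t,\cdot)$ lie in $V$.

Define $A_t:V\to V$ as multiplication by $p_{W\cup j}(t,\cdot)$ followed by orthogonal projection. By Lemma 2.1, $A_t$ is self-adjoint, $c\le A_t\le C$, and $t\mapsto A_t$ has a bounded continuous derivative. Set

$$v(t,\cdot)=-A_t^{-1}\int_0^tu_j(t',\cdot)\,dt' .$$

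Then $v$ vanishes at $t=0$ and $t=1$, and $\|v\|_2+\|\partial_jv\|_2\le C\|u_j\|_2$. Integration by parts in $t$ gives

$$E_p(v\,\partial_ju_j)=\int_0^1\langle A_tv,\partial_ju_j\rangle\,dt=\|u_j\|_2^2 .$$

Integration by parts against the conditional densities of $X_j$ gives $E_p(\partial_jv+v\,\partial_j\eta)=0$ and $E_q(\partial_jv+v\,\partial_j\zeta)=0$. Here $\partial_j\eta$ means $\sum_{S\ni j}\partial_j\eta_S$, and likewise for $\zeta$. Therefore

$$\|u_j\|_2^2=(E_q-E_p)(\partial_jv+v\,\partial_j\zeta).\tag{3.1}$$

Decompose $v=\sum_Sv_S(x_S)$ according to the definition of $V$. The function on the right of (3.1) is a sum of boundedly many functions $\partial_jv_S$ and $v_S\,\partial_j\zeta_T$ with $j\in S\cap T$. Each involves at most $2r-1$ variables and has $L_2$ norm at most $C\|u_j\|_2$. Hence $\|u_j\|_2\le CD_{2r-1}(p,q)$.

(ii) Let $u=\sum_Su_S$ and $p_t\propto q\,e^{tu}$, so that $(E_p-E_q)u=\int_0^1\operatorname{var}_{p_t}(u)\,dt$. We bound the variance by conditioning, as in Montanari (2015). Partition the variables into at most $2\Delta r$ classes so that no term of $p$ or $q$ contains two variables of one class. The variables of a class $I$ are independent given $X_{I^c}$. Lemma 2.1 applies to $p_t\in\mathcal P_d(2\Delta,B)$, and $\int u_j\,dx_j=0$, so

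$$\operatorname{var}_{p_t}(u)\ge\sum_{j\in I}E\operatorname{var}(u_j\mid X_{I^c})\ge c\sum_{j\in I}\|u_j\|_2^2 .$$

Average over the classes. Since there are at most $2\Delta d$ terms,

$$c\sum_S\|u_S\|_2^2\le\sum_S\int(p_S-q_S)u_S\le D_r(p,q)\Big(2\Delta d\sum_S\|u_S\|_2^2\Big)^{1/2}.$$

This proves (ii). $\square$

The next theorem shows that the marginals of dimensions $r+1,\dots,2r-2$ do not improve the order in (ii).

THEOREM 3.2. *There are $\Delta_0,B_0$, depending only on $r$ and $m$, such that the following holds for $\Delta\ge\Delta_0$ and $B\ge B_0$.*

(i) *For all large finite $d$ there are $p^+,p^-\in\mathcal P_d$ with $\eta^+_{S_0}=0$, $\|\eta^-_{S_0}\|_2\ge1/10$, and*

$$\max_{|U|\le2r-2}\ \sup|p^+_U-p^-_U|\le Cd^{-1/2}.$$

(ii) *There are $p^+,p^-\in\mathcal P_\infty$ with $\eta^+_{S_0}=0$, $\|\eta^-_{S_0}\|_2\ge1/10$ and all other components equal, whose $2r-2$ dimensional marginals are identical.*

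*In both cases $X_1$ and $X_2$ are independent given the other variables under $p^+$, but not under $p^-$.*

The proof needs two lemmas. Let $\mathbb T=\mathbb R/\mathbb Z$. An *angle system* is a finite random vector $s=(s_a)$ with entries in $\mathbb T$, one of which is called $y$, and with density proportional to

$$h(y)\prod_bG_b(\Lambda_bs).$$

Here $h$ is smooth and positive, each $\Lambda_b$ is an integer matrix, and each $G_b$ is a positive trigonometric polynomial. We call $G_b$ a *factor* and $\Lambda_bs$ its *argument*. The system is *bounded by* an integer $C_0$ if $C_0$ bounds all of the following:

- the numbers of rows and nonzero columns, and the absolute entries, of each $\Lambda_b$;
- the number of factors in which any one angle occurs;
- the degree of each $G_b$, and the functions $G_b$ and $1/G_b$;
- the absolute values of $\log h$ and of its derivatives up to order $rm$.

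LEMMA 3.1. *For each $C_0$ there are constants $\Delta_0,B_0,N$ such that every angle system bounded by $C_0$ gives rise to a density in $\mathcal P_d(\Delta_0,B_0)$ of the form*

$$p(x)\propto h(w_0)\prod_ef_e(w_e),\qquad w_0=N(x_1+\dots+x_r),\quad w_e=\sum_{v\in e}n_{ev}x_v.\tag{3.2}$$

*Here $d$ is at most a constant times the number of angles and factors, and $N$ and the $n_{ev}$ are nonzero integers. The sets $e$ and $S_0$, called lines, have $r$ elements, and any two share at most one element. Each $e$ belongs to one factor $b(e)$. For $|U|\le2r-2$,*

$$p_U(x_U)=\begin{cases}1&\text{if $U$ contains no line},\\ \text{the density of $y$ at $w_0$}&\text{if }U\supset S_0,\\ E\,\Psi_e(w_e,\Lambda_{b(e)}s)&\text{if }U\supset e,\end{cases}\tag{3.3}$$

*where the expectation is over $s$. The lines and the $n_{ev}$ are computable in polynomial time from the matrices $\Lambda_b$. The functions $f_e$ and $\Psi_e$ are given by explicit formulas in $G_{b(e)}$ alone. They are uniformly bounded, and uniformly Lipschitz in their variables and in the coefficients of $G_{b(e)}$.*

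Two lines cover at least $2r-1$ variables, so exactly one case of (3.3) applies.

*Proof.* Let $F_D$ be $1/D$ plus $1-1/D$ times the Fejér kernel of degree $D$. It is even and strictly positive, and each Fourier coefficient $\hat F_D(\nu)$ tends to $1$ as $D\to\infty$. With $R=2D+1$ we shall use the following fact, proved by reducing modulo $R,R^2,\dots$ in turn: for integers $a_i$,

$$|a_i|\le2D\ \text{ and }\ \sum_{0\le i<I}a_iR^i\equiv0\pmod{R^I}\quad\text{imply that all }a_i=0.\tag{3.4}$$

*Step 1: reduction to scalar arguments.* Let $G$ be a factor with argument $t=(t_0,\dots,t_{I-1})$. Define $H$ by $\hat H(\nu)=\hat G(\nu)/\prod_i\hat F_D(\nu_i)$ on the support of $\hat G$, and by zero elsewhere. For a large $D\ge C_0$ depending only on $C_0$, we have $1/(2C_0)\le H\le2C_0$. Expanding in Fourier series and using (3.4),

$$G(t)=\int_{\mathbb T}H(z,Rz,\dots,R^{I-1}z)\prod_iF_D(R^iz-t_i)\,dz .$$

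Replace $G$ by the $I+1$ factors in the integrand, with a new angle $z$. This leaves the law of $s$ unchanged. The new arguments $z$ and $R^iz-t_i$ are scalar. Given $s$, the density of $z$ is the integrand divided by $G(t)$, so it depends on $s$ only through $t$.

It therefore suffices to prove the lemma for the new system, with a larger $C_0$, and then to average $\Psi_e$ over $z$. From now on the factors are $g_b(\ell_b)$, with $\ell_b=\sum_a\lambda_{ba}s_a$.

*Step 2: the lines.* Give each angle $a$ its own set $S_a$ of variables, called its shares. The angle $y$ has the $r$ shares $S_0$, and every other angle has $2r-1$ shares. Fix $K\ge2r-1$ so large that the grid $\{1,\dots,r\}^K$ contains $C_0(2r-1)$ points, any two of which differ in at least two coordinates.

For each $b$ take a copy $Q_b$ of this grid. Identify the shares of the angles occurring in $\ell_b$ with such points, and let the other points of $Q_b$ be new variables. The sets $e$ are the axis-parallel lines of the grids. Each contains at most one share, so two lines have at most one common point.

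*Step 3: the functions and frequencies.* Write $g_b$ as the convolution of functions $f_e$, one for each line of $Q_b$. To do so, choose $D$ afresh, take $f_e=F_D$ for all lines but one, and obtain the last $f_e$ by dividing Fourier coefficients. For a large constant $D$, all the $f_e$ have degree at most $D$ and lie between positive constants.

Put $R=2D+1$ and $N=R^{C_0K}$, and fix a variable $v$. In each grid containing $v$, call one of the $K$ lines through $v$ leading. Give the nonleading lines through $v$, over all grids, distinct frequencies $n_{ev}$ from $\{R^i:0\le i<C_0K\}$. Choose the frequency of each leading line so that

$$\sum_{e\subset Q_b,\ e\ni v}n_{ev}=\begin{cases}N\lambda_{ba}&\text{if }v\in S_a,\\0&\text{if $v$ is not a share.}\end{cases}$$

That frequency is nonzero, because the others have a sum strictly between $0$ and $N$. These choices give the identity

$$\sum_{e\subset Q_b}w_e=\sum_a\lambda_{ba}\,N\sum_{v\in S_a}x_v.\tag{3.5}$$

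Define $p$ by (3.2). Since the frequencies are nonzero, $\log f_e(w_e)-\int\log f_e$ integrates to zero in each of its $r$ variables and is the component $\eta_e$. The same holds for $h$ and $S_0$. The norms of the components and the number of lines through each variable are bounded. Hence $p\in\mathcal P_d(\Delta_0,B_0)$.

*Step 4: the marginals.* Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. The product in (3.2) is the absolutely convergent sum of the terms

$$\hat h(\nu_0)\prod_e\hat f_e(\nu_e)\ \chi\Big(\nu_0w_0+\sum_e\nu_ew_e\Big),\qquad \nu_0\in\mathbb Z,\ |\nu_e|\le D .$$

A term survives integration over the variables outside $U$ exactly when the coefficient of $x_v$ vanishes for every $v\notin U$. Modulo $N$ this coefficient is $\sum(\nu_e-\nu_{e'})n_{ev}$. The sum is over the nonleading lines $e$ through $v$, and $e'$ is the leading line in the same grid. By (3.4), all lines of one grid through $v$ must carry the same index.

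Any two points of $Q_b$ lie in a subgrid isomorphic to the cube $\{0,1\}^K$, whose graph is $K$-connected. Since $|U|<K$, the set $Q_b\setminus U$ is connected by lines. Thus all lines of $Q_b$ that are not contained in $U$ carry a common index $c_b$. Given this, a term survives exactly when

$$\sum_bc_b\lambda_{ba}+\nu_01_{\{a=y\}}=0\quad\text{for every angle $a$ with }S_a\not\subset U.\tag{3.6}$$

The only angle that can escape (3.6) is $y$. Note also that $\prod_{e\subset Q_b}\hat f_e(c_b)=\hat g_b(c_b)$.

If $U$ contains no line, the surviving terms are constant by (3.5). Their sum is the Fourier expansion of $\int h(y)\prod_bg_b(\ell_b)\,ds$. So $p_U=1$, and $p$ has the same normalizing constant as the angle system.

If $U\supset S_0$, the condition for $y$ is dropped. The sum is then the expansion of the same integral with $y$ held at $w_0$.

If $U\supset e$ with $e\subset Q_b$, then $\nu_e$ is free and the character reduces to $\chi\{(\nu_e-c_b)w_e\}$. Let $g_{b,e}$ be the convolution of the functions on the other lines of $Q_b$. The sum equals

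$$f_e(w_e)\int h(y)\,g_{b,e}(\ell_b-w_e)\prod_{b'\ne b}g_{b'}(\ell_{b'})\,ds .$$

This gives (3.3) with $\Psi_e(w,\ell)=f_e(w)g_{b,e}(\ell-w)/g_b(\ell)$. $\square$

Our angle systems contain a hidden Ising model. Fix a trigonometric polynomial $\phi$ with $|\phi|<1$, $\phi(t+1/2)=-\phi(t)$ and $\theta=\int\phi^2\ge0.999$. A suitable multiple of a Fejér mean of the square wave will do.

Let $\Gamma$ be a rectangle in $\mathbb Z^2$. Give each edge an angle, *attached* to both endpoints by the function $\phi$. A vertex may also have at most two further angles, each attached by a function $\beta\cos2\pi t$ or $\beta\sin2\pi t$ with $0<\beta\le1/2$. If $s_1,\dots,s_I$ are attached to $v$ by $\phi_1,\dots,\phi_I$, the *vertex factor* of $v$ is

$$\frac12\sum_{\sigma_v=\pm1}\ \prod_{i=1}^I\{1+\sigma_v\phi_i(s_i)\}.\tag{3.7}$$

It is unchanged when $1/2$ is added to every $s_i$. It is therefore a trigonometric polynomial in $(2s_1,s_2-s_1,\dots,s_I-s_1)$, and we take this vector as its argument. The argument is also unchanged by that shift.

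Regard the $\sigma_v$ as latent spins. Integrating out the edge angles leaves the Ising weight $\prod_{vw}(1+\theta\sigma_v\sigma_w)$. We use its random cluster representation (Grimmett, 2006, Chapters 1 and 3). A set of open edges has weight $\{2\theta/(1-\theta)\}^{\#\text{open}}\,2^{\#\text{clusters}}$, and giving the clusters independent uniform signs produces the Ising law. Given the states of any other edges, an edge is open with probability at least $\theta$, and this probability is increasing in those states.

LEMMA 3.2. *Let $\Gamma$ have $L$ rows and between $L$ and $L^3$ columns, with $L$ large. Call a cluster large if it meets at least $L$ columns. The probability that there are two large clusters is at most $2^{-L}$, and any two vertices are in the same cluster with probability at least $0.9$.*

*Proof.* This is the Peierls argument. Two distinct clusters are separated by a minimal edge cut consisting of closed edges. In the dual lattice a minimal cut is a self-avoiding circuit or path, so at most $i3^i$ cuts of size $i$ contain a given edge. Each is closed with probability at most $10^{-3i}$. A closed minimal cut of size at least $L$ therefore exists with probability at most $2^{-L}$.

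A minimal cut of size $i<L$ leaves some row and some column uncut, and all uncut rows and columns lie on one side. The other, inner, side is connected and meets at most $i$ rows and $i$ columns. It cannot contain a large cluster, which proves the first assertion.

If $v$ is on the inner side, the cut contains an edge of the row of $v$ within distance $i$ of $v$. So $v$ is on the inner side of a closed cut with probability at most $\sum_i2i^2(0.003)^i<0.01$. The second assertion follows. $\square$

For $0<\gamma\le1/2$ define

$$h_+(y)=1,\qquad h_-(y)=\frac{1+\gamma\cos2\pi y}{1-\gamma\cos2\pi y}.\tag{3.8}$$

Then $h_\pm(y)(1-\gamma\cos2\pi y)=1\mp\gamma\cos2\pi y$. Also $\int\log h_-=0$ and $\|\log h_-\|_2\ge\sqrt2\,\gamma$.

*Proof of Theorem 3.2.* Let $\Gamma$ be an $L\times L$ square with a central vertex $v_0$. With expectations under the Ising law, set

$$\gamma=\frac12\,\frac{E\big[\sigma_{v_0}\prod_v\{1+\sigma_v/(2L^2)\}\big]}{E\prod_v\{1+\sigma_v/(2L^2)\}}.$$

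By the random cluster representation, all products of spins have nonnegative expectation, and Lemma 3.2 gives $E\sigma_{v_0}\sigma_v\ge0.9$. The numerator is thus at least $0.45$. The denominator is at most $e^{1/2}$, so $1/8\le\gamma\le1/2$.

Define two angle systems, indexed by a sign $\pm$. Besides the edge angles, attach an angle $t_v$ to each vertex $v$ by $L^{-1}\cos2\pi t$, and attach $y$ to $v_0$ by $\frac12\cos2\pi y$. Take $h=h_\pm$. The factors are the vertex factors (3.7), the factor $1-\gamma\cos2\pi y$, and the factors

$$1\pm L^{-1}\cos2\pi t_v,\qquad v\in\Gamma.\tag{3.9}$$

Both systems are bounded by a constant independent of $L$. Let $p^\pm$ be the densities given by Lemma 3.1. They have the same lines and frequencies, and by (3.3) it suffices to compare the laws of the arguments.

Adding $1/2$ to every angle carries one system to the other. So the argument of each vertex factor has the same law in both.

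Integrating out $t_v$ leaves $1\pm\sigma_v/(2L^2)$. By the choice of $\gamma$, the density of $y$ is then proportional to

$$(1\pm\gamma\cos2\pi y)(1\mp\gamma\cos2\pi y)=1-\gamma^2\cos^22\pi y ,$$

which is also the same in both systems.

Only the factors (3.9) remain. Their coefficients differ by $O(1/L)$, and $t_v$ has density $1+O(1/L)$ in either system. Hence $\sup|p^+_U-p^-_U|\le C/L$ whenever $|U|\le2r-2$.

The construction uses at most $CL^2$ variables. Taking $L$ of order $\sqrt d$ and adding independent uniform variables gives the bound in (i). The component on $S_0$ is $\log h_\pm(w_0)$, which has the stated norms. No other line contains both variables $1$ and $2$, and $\log h_-(w_0)$ is not additive in $x_1,x_2$. This gives the assertion on conditional independence.

For (ii), centre the squares at the origin and let $L\to\infty$. Each variable belongs to a vertex or an edge of $\mathbb Z^2$, and we use the same labels for all $L$. There are finitely many possibilities for the lines and frequencies at each variable. So along a subsequence each of these is eventually constant, $\gamma$ converges, and both laws converge weakly.

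Each $f_e$ converges with all its derivatives. The limit is the same for both signs, because the factors (3.9) tend to $1$. The conditional densities (2.1) converge uniformly, so the two limiting laws belong to $\mathcal P_\infty$ and have the limiting components. Their $2r-2$ dimensional marginals agree by the bound $C/L$. $\square$

COROLLARY 3.1. *Let $\Delta\ge\Delta_0$, $B\ge B_0$ and $d\to\infty$. Then $\kappa_k(d)=\infty$ for $k<r$, $\kappa_k(d)\asymp\sqrt d$ for $r\le k\le2r-2$, and $\kappa_k(d)\asymp1$ for $k\ge2r-1$.*

*Proof.* Compare the uniform density with the density proportional to $\exp\{\epsilon\cos2\pi(x_1+\dots+x_r)\}$, for a small fixed $\epsilon$. This gives the first assertion and the lower bound in the third. The rest is Theorems 3.1 and 3.2. $\square$

The threshold also governs sampling designs that record only $k$ coordinates of each observation. The coordinates may be chosen in the light of earlier observations.

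COROLLARY 3.2. *Let $\Delta\ge\Delta_0$ and $B\ge B_0$. Consider testing between two specified $p,q\in\mathcal P_d$ with $\rho(p,q)\ge1/10$, with both error probabilities at most $1/3$. The worst case number of independent observations required has order $d$ if $r\le k\le2r-2$, and is bounded if $k\ge2r-1$.*

*Proof.* By Lemma 2.1, the Kullback–Leibler divergence, the squared Hellinger distance and the squared $L_2$ distance are comparable for marginals of bounded dimension. For the upper bounds, sample repeatedly from a marginal supplied by Theorem 3.1. For the lower bound, use $p^\pm$. By the chain rule, $n$ observations have total divergence at most $Cn/d$ under any design. $\square$

## 4. COMPUTATION FROM THE MARGINALS

An algorithm *with access to the $k$ dimensional marginals* may specify a set $U$ with $|U|\le k$, a rational point $x_U$ and a positive integer $T$. At a cost of $T$ time steps it receives a number within $1/T$ of $p_U(x_U)$. It must succeed whichever valid answers it receives.

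THEOREM 4.1. *Fix any $\Delta$, $B$ and $\epsilon>0$. There is an algorithm with access to the $2r-1$ dimensional marginals of $p\in\mathcal P_d$ that runs in time polynomial in $d$ and returns components with $\max_S\|\hat\eta_S-\eta_S\|_2\le\epsilon$.*

*Proof.* We use weighted score matching. Fix $j$ and put $w=x_j(1-x_j)$. For a polynomial $g$, integration by parts gives

$$J(g):=E_p\{w(\partial_jg)^2+2\partial_j(w\,\partial_jg)\}=E_p\,w(\partial_jg-\partial_j\eta)^2-E_p\,w(\partial_j\eta)^2 .$$

Since $m\ge2$, the ball of radius $B$ in $\bar H_S$ is precompact in the first order Sobolev norm. Fix a finite $\epsilon'$-net for it consisting of polynomials in $\bar H_S$. Let $g$ range over the sums of at most $\Delta$ net elements on distinct sets $S\ni j$. There are $O(d^{(r-1)\Delta})$ candidates.

Each $J(g)$ is a sum of boundedly many integrals against marginals of dimension at most $2r-1$. By Lemma 2.1, Riemann sums of bounded length give it to within $\epsilon'^2$. The candidate $\hat g$ with the least computed value satisfies $E_p\,w(\partial_j\hat g-\partial_j\eta)^2\le C\epsilon'^2$.

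Expansion in Legendre polynomials shows that $\int t(1-t)f'(t)^2dt\ge2\int f^2$ when $\int f=0$. With Lemma 2.1 this gives $\sum_{S\ni j}\|\hat g_S-\eta_S\|_2^2\le C\epsilon'^2$. Take $\epsilon'$ small and repeat for each $j$. $\square$

THEOREM 4.2. *Let $\Delta$ and $B$ exceed suitable constants depending only on $r$ and $m$. Unless NP = RP, no randomized polynomial time algorithm with access to the $2r-2$ dimensional marginals of $p\in\mathcal P_d$ distinguishes $\eta_{S_0}=0$ from $\|\eta_{S_0}\|_2\ge1/100$ with probability $2/3$. This remains true if it also has access, in the same sense, to all the other components.*

We shall store the solution of a hard problem in $\eta_{S_0}$, while arranging that the marginals can be computed without knowing the solution. Using the phase of a spin system as a logical variable follows Sly (2010). Simulating partial views without a solution is an idea from zero knowledge proofs (Goldreich, Micali & Wigderson, 1991).

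Let $\Gamma$ have $L$ rows and $10L(M+2)\le L^3$ columns. For $0\le j\le M$ choose a vertex $\pi_j$, called a port, in column $10L(j+1)$. Given a random cluster configuration, put $\tau_v=1$ on the large clusters, and let $\tau$ be an independent uniform sign on each other cluster. Write $\mu_j=E\tau_{\pi_j}$.

LEMMA 4.1. *For large $L$ the following hold, with distances in total variation.*

(i) *$\mu_j\ge1/2$. If $\xi$ is an independent uniform sign, the law of $\xi\tau$ is within $2^{-L}$ of the Ising law.*

(ii) *Let $\pi_j$ be a port nearest in columns to the vertex $v$, and let $\tau^*$ list the values of $\tau$ at $\pi_j$, at $v$ and at the neighbours of $v$. The joint law of $\tau^*$ and the $\tau_{\pi_l}$, $l\ne j$, is within $M2^{-L}$ of the product of these $M+1$ laws.*

*Proof.* Part (i) follows from Lemma 3.2, since a cluster that meets the first and last columns is large.

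For (ii), the values of $\tau$ in an interval of columns are determined by the edges within $L$ columns of that interval, together with independent signs. The $M+1$ windows so obtained are separated by at least $L$ columns. It therefore suffices to show that the edges in columns up to $i$ and the edges in columns from $i+L$ on are independent up to an error $2^{-L}$.

We use the standard monotone coupling. Condition the edges on the right once on an arbitrary configuration, and once on being all open. Call the unit squares immediately to the left of column $i+L$ active. Reveal the edges of active squares one at a time, keeping the first configuration below the second. Activate any square to the left of that column which shares with an active square an edge closed in the first configuration.

Counting dual paths shows that the active region reaches column $i$ with probability at most $L4^L10^{-3(L-1)}\le2^{-L-1}$. Otherwise its left boundary contains a path from bottom to top that is open in both configurations, and no edge to the left of this path has been revealed. Contracting the path creates a cut vertex, at which the random cluster weight factorizes. So the two conditional laws agree to the left of the path, which proves the claim. $\square$

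*Proof of Theorem 4.2.* By Valiant & Vazirani (1986), NP = RP if a randomized polynomial time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one. By repetition it suffices to find the value of one designated variable with probability at least $0.6$.

*Step 1: a symmetric constraint problem.* We encode the formula by signs $\xi_i$ and constraints of the form $\sum_{i\in C}\xi_i=0$ with $|C|=4$, using the one-in-three encoding of Schaefer (1978). Read $\xi_i=\xi_1$ as "true". The constraint on $\{1,a,b,c\}$, written $[a,b,c]$, says that exactly one of $a,b,c$ is true.

The constraints $[t,f,g]$, $[t,g,g']$, $[t,f,g']$ force $f$ to be false. Then $[u,\bar u,f]$ defines negation. The clause $u\vee v\vee w$ is expressed by $[\bar u,a,b]$, $[v,b,c]$, $[\bar w,c,a']$, with four new signs $a,b,c,a'$.

Give the designated variable the index $2$. The constraints have a solution, $\omega=\xi_1\xi_2$ is the same in all solutions, and our task is to find $\omega$. Let $n$, which we may assume large, bound the numbers of signs and constraints. List each constraint $n^2$ times to obtain $C_1,\dots,C_M$ with $M\le n^3$, and set $L=n^4$.

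*Step 2: the angle system.* For each sign $i$ take a copy $\Gamma_i$ of $\Gamma$, with its edge angles and vertex factors. Join the copies by $M+1$ blocks.

For $j\ge1$, block $j$ has an angle $t_{ij}$ for each $i\in C_j$, attached to the port $\pi_j$ of $\Gamma_i$ by $\frac12\sin2\pi t$. Its factors are

$$1+\tfrac12\cos2\pi t_{ij}\quad(i\in C_j),\qquad 1+\tfrac12\cos\Big(2\pi\sum_{i\in C_j}t_{ij}\Big).$$

Write $\sigma_{ij}$ for the spin at port $\pi_j$ of $\Gamma_i$. The function $(1+\frac12\sigma\sin2\pi t)(1+\frac12\cos2\pi t)$ has integral $1$, and its integral against $\chi(t)$ is $(1+\sqrt{-1}\,\sigma)/4$. So integrating out the block leaves

$$1+2^{-9}\operatorname{Re}\prod_{i\in C_j}(1+\sqrt{-1}\,\sigma_{ij}).\tag{4.1}$$

Block $0$ has the angle $y$, and angles $t_{10},t_{20}$ attached to the ports $\pi_0$ of $\Gamma_1,\Gamma_2$ by $\frac12\cos2\pi t$. With $\gamma=\mu_0^2/32$, its factors are

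$$1+\tfrac12\cos2\pi(y-t_{10}-t_{20}),\qquad 1-\gamma\cos2\pi y .$$

Take $h=h_\omega$ from (3.8), and count it as part of block $0$. Integrating out $t_{10}$ and $t_{20}$ leaves

$$\big(1+\tfrac1{32}\sigma_{10}\sigma_{20}\cos2\pi y\big)(1-\omega\gamma\cos2\pi y).\tag{4.2}$$

The system is bounded by a constant. Lemma 3.1 gives $p\in\mathcal P_d$ with $d$ polynomial in $n$. If $\omega=1$ then $\eta_{S_0}=0$. If $\omega=-1$ then $\|\eta_{S_0}\|_2\ge\sqrt2/128>1/100$. No other component involves $\omega$. It remains to answer the algorithm's requests without knowing $\omega$.

*Step 3: the law of an argument.* Fix an argument $\Theta$. For some $j$ and some vertex $v$ with nearest port $\pi_j$, it is a function of the angles of block $j$ and the edge angles at $v$ in one copy.

For a fixed sign vector $\xi$ define a *local model* as follows. Give the copies the spins $\xi_i\tau^{(i)}$, with independent $\tau^{(i)}$. Weight the spins and the angles of block $j$ by the attachments and factors of that block alone. Then draw each edge angle with density proportional to $(1+\sigma_v\phi)(1+\sigma_w\phi)$, where $v,w$ are the ends of the edge. Let $P_j^\xi$ be the resulting law of $\Theta$.

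In the full system, the spins and block angles follow a product of Ising laws weighted by all $M+1$ blocks. Each block weight lies between two positive constants. In every copy, replace the spins by $\xi_i\tau^{(i)}$ with $\xi_i$ uniform, and make the ports other than $\pi_j$ independent as in Lemma 4.1. After weighting, this changes the law of $\Theta$ by at most $C^{M+1}n(M+1)2^{-L}$.

In the modified system, $\Theta$ has law $P_j^\xi$ given $\xi$. By (4.1) and (4.2), $\xi$ has probability proportional to $\prod_{l=0}^MW_l(\xi)$, where

$$W_0(\xi)=1-\tfrac12\omega\xi_1\xi_2\gamma^2,\qquad W_l(\xi)=1+2^{-9}(1+\mu_l^2)^2\cos\Big(\alpha_l\sum_{i\in C_l}\xi_i\Big)\quad(l\ge1),$$

and $\alpha_l=\arctan\mu_l$. The cosine equals $1$ if constraint $l$ holds. Otherwise it is at most $3/5$, because $1/2\le\mu_l\le1$.

Hence all solutions have equal weight, and the other sign vectors have total probability at most $2^{n+1}(1-2^{-11})^{n^2}$. For large $n$, the law of $\Theta$ is therefore within $2^{-n}$ of the average of $P_j^\xi$ over the solutions $\xi$.

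*Step 4: the average can be found without a solution.* Suppose $j\ge1$. Block $j$ is symmetric in its four copies, and in a solution exactly two of their signs are positive. If $\Theta=\sum_it_{ij}$, then $P_j^\xi$ is the same for all solutions. Otherwise $\Theta$ involves a single copy $i$, and among solutions $P_j^\xi$ depends only on $\xi_i$.

The negative of a solution is a solution. In either case the average is thus $(P_j^{\xi^*}+P_j^{-\xi^*})/2$, where $\xi^*$ is any vector satisfying the single constraint $C_j$.

Suppose $j=0$. If $\Theta=y$, then by (4.2) its density under every solution is proportional to $1-\gamma^2\cos^22\pi y$. For the other arguments, reverse $\xi_i$ and add $1/2$ to all angles attached to $\Gamma_i$. If $i\in\{1,2\}$, also add $1/2$ to $y$ and reverse $\omega$. This operation preserves the weights of the local model, and it fixes the vertex arguments and $y-t_{10}-t_{20}$. Since $\omega=\xi_1\xi_2$ in a solution, the average equals the local law with all $\xi_i=1$ and $\omega=1$.

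*Step 5: simulation.* The random cluster law can be sampled to within total variation $\epsilon$ in time polynomial in $|\Gamma|$ and $\log(1/\epsilon)$ (Guo & Jerrum, 2018). So $\gamma$ can be estimated to any inverse polynomial accuracy, which gives access to the components other than $\eta_{S_0}$. The local models of Step 4 have bounded weights, and can be sampled to such accuracy by rejection.

A request with $U\supset e$ is answered by averaging $\Psi_e(w_e,\Theta)$ over these samples, as in (3.3). A request with $U\supset S_0$ is answered by the normalized function $1-\gamma^2\cos^22\pi w_0$. The densities of $y$ are uniformly Lipschitz, so the total variation bound of Step 3 gives a pointwise error $O(2^{-n/2})$ here. All other requests have the answer $1$.

A polynomial time algorithm makes polynomially many requests, each with polynomial $T$. By Hoeffding's inequality, polynomially many samples make all our answers valid with probability $0.99$. The algorithm then finds $\omega$ with probability at least $0.6$, and NP = RP follows. $\square$

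## 5. DISCUSSIONS

The proofs identify which marginals matter for a general ANOVA structure. Uniqueness for finite $d$ needs the marginal on each term. Identity (3.1) needs the marginal on each union of two overlapping terms. In the other direction, fix any $k$, and in Lemma 3.1 take $K>k$ and give each angle other than $y$ more than $k$ shares. The same proof gives (3.3) for every set of at most $k$ variables that contains at most one line. With constants depending on $k$, both lower bounds then persist when all such marginals are available.

The lower bounds are worst case statements. The constants $\Delta_0$ and $B_0$ are large, we have not optimized them, and we claim no lower bound for weak interactions. The results concern procedures that see only approximate marginals, as when separate studies are combined or summaries are released with noise. They place no restriction on estimators that use complete observations.

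The upper bounds use differentiability and do not cover categorical variables. The exhaustive search in Theorem 4.1 serves only to locate the threshold. In practice the quadratic criterion $J$ would be minimized with a convex penalty.
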